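\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{The Lawson-Hanson Algorithm with Deviation Maximization:\\
the Bound $2^n$ is Sharp up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dessole, Dell'Orto and Marcuzzi proved that their block version (LHDM) of the Lawson-Hanson algorithm (LH) solves a nonnegative least squares problem with $n$ unknowns in at most $2^n$ outer iterations. We determine the worst case of both algorithms up to a polynomial factor: they can require $\Omega(2^n/n^4)$ outer iterations. This happens for every setting of the LHDM parameters, even when the matrix is nonsingular, has positive entries and unit columns, and the solution has only two nonzeros. The previous lower bound for LH was of order $2^{n/2}$. We also prove an upper bound for LHDM, valid for matrices of any rank, which depends only on a condition number and on the sparsity of the computed solution.
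\end{abstract}

\medskip

AMS: 65K05, 90C20, 68Q25

\section{Introduction}

NonNegative Least Squares (NNLS) is the problem of fitting a vector by a nonnegative combination of the columns of an $m\times n$ matrix. It is a basic tool in imaging, in nonnegative factorizations and in the recovery of sparse signals. Active set methods are attractive for these tasks because they return an exact solution after finitely many steps, and it is natural to ask how many.

The standard such method is the algorithm of Lawson and Hanson (LH) \cite{LH}, which inserts one column in each outer iteration. Dessole, Dell'Orto and Marcuzzi \cite{DDM} developed a variant, Lawson-Hanson with Deviation Maximization (LHDM), which inserts a block of columns. Their main theorem states that LHDM reaches a solution in finitely many steps. The proof shows that no passive set is repeated, so that there are at most $2^n$ outer iterations.

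Later work has approached the iteration count from both sides. Fujishige, Kitahara and V\'egh \cite{FKV} obtained an upper bound for LH which is polynomial in $m$, $n$ and a circuit imbalance measure of the matrix. De Loera, Haddock and Rademacher \cite{DHR} had shown that the related method of Wolfe is exponential under an insertion rule different from that of LH. The first exponential example for LH itself is due to Disser and Mosis \cite[Corollary 3]{DM}: it has $2d+2$ columns and takes $2^d+d+1$ insertions. As far as we know, this has left the worst case anywhere between order $2^{n/2}$ and order $2^n$. Their example simulates the simplex method. Such a simulation cannot close the gap, because a polytope with $n$ facets has $O(1.62^n)$ vertices \cite{McM}.

In this work we close the gap up to a polynomial factor. For $n\ge 64$, the largest number $T(n)$ of outer iterations on a problem with $n$ columns satisfies
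\[
2^{-24}\,\frac{2^n}{n^4}\ \le\ T(n)\ <\ 2^n ,
\]
both for LH and for LHDM with any fixed parameters. Thus a single run can visit an inverse polynomial fraction of all subsets of the columns. Our instance is a binary counter, as are several lower bounds for pivoting rules, see e.g.\ \cite{FHZ}. The new feature is that each bit costs a single column, while all the carries are performed by one shared set of $O(\log n)$ columns. We use three known devices: heavily weighted rows that act as equality constraints \cite{LH,DM}, a deformed cube, and column scaling to steer a greedy rule \cite{KM,AZ}.

Any substantially better upper bound must therefore involve more than $n$. We prove that LHDM stops after $O(K\log 2K)$ outer iterations, where $K$ is the number of nonzeros of the computed solution times a squared condition number. This replaces a factor $n^2$ in the bound of \cite{FKV} by the number of nonzeros, and it covers block insertions.

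Section \ref{sec:alg} describes the algorithms and estimates the progress of one outer iteration. Section \ref{sec:worst} proves the main result. Section \ref{sec:sparse} draws a consequence for sparse recovery and proves the bound based on conditioning, and Section \ref{sec:concl} lists what remains open. Exact arithmetic is assumed throughout.

\section{Active set algorithms with block insertion}\label{sec:alg}

Given $A=(\ba_1\ \dots\ \ba_n)\in\mathbb{R}^{m\times n}$ and $\bb\in\mathbb{R}^m$, the NNLS problem is
\begin{equation}\label{eq:nnls}
\min_{\bx\ge0}\ \phi(\bx),\qquad \phi(\bx)=\|A\bx-\bb\|^2 ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The dual vector at $\bx$ is $\bw(\bx)=A^T(\bb-A\bx)=-\frac12\nabla\phi(\bx)$, and
\begin{equation}\label{eq:expand}
\phi(\bx+\bd)=\phi(\bx)-2\,\bw(\bx)^T\bd+\|A\bd\|^2 .
\end{equation}

\begin{definition}
A point $\bx\ge0$ is \textbf{stable} if $\bw(\bx)$ vanishes on $\supp\bx$.
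\end{definition}

By the Karush-Kuhn-Tucker (KKT) conditions, $\bx$ solves \eqref{eq:nnls} if and only if it is stable and $\bw(\bx)\le0$. If the submatrix $A_Q$ has independent columns, we write $\by^Q$ for the minimizer of $\phi$ among all vectors supported in $Q$, with no sign constraints. We set $\nu=\max_j\|\ba_j\|$.

\subsection{The outer iteration}

Both algorithms start from $\bx=0$. An outer iteration begins at a stable point $\bx=\by^P$ whose support $P$ is called the passive set. Let $\bw=\bw(\bx)$ and $\omega=\max_i w_i$. The algorithm stops if $\omega\le0$, and otherwise proceeds as follows.
\begin{enumerate}
\item Select a nonempty block $J$ disjoint from $P$, and set $Q=P\cup J$.
\item (Inner loop.) While $y^Q_i\le0$ for some $i\in Q$, move $\bx$ along the segment towards $\by^Q$ as far as feasibility permits, and remove from $Q$ the indices at which $\bx$ vanishes.
\item Set $\bx=\by^Q$ and $P=Q$.
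\end{enumerate}
In LH, the block consists of one index $j$ with $w_j=\omega$. In LHDM, which has parameters $0<\tau_1\le1$, $\tau_2$, $0<\delta<1$ and $k_{\max}$, this index is selected first and others may join it. An index $i$ can join only if it passes two tests:
\begin{itemize}
\item $w_i\ge\tau_1\omega$;
\item after projection onto the orthogonal complement of the range of $A_P$, the cosine between $\ba_i$ and each column already selected is smaller than $\delta$ in modulus.
\end{itemize}
The parameters $\tau_2$ and $k_{\max}$ impose further restrictions, which play no role here. Indices are then discarded from the end of the block until $\by^{P\cup J}$ is positive on $J$.

As in \cite{DDM}, where this is arranged through the choice of $\delta$, it is understood that $A_{P\cup J}$ has independent columns. For a block $\{j\}$ with $w_j>0$, both independence and positivity are automatic \cite[Lemma 23.17]{LH}.

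\subsection{Decrease of the objective}

The next lemma shows that deletions never spoil the progress promised by the dual vector. Its proof follows the dual vector along the inner loop, much as in the method of Goldfarb and Idnani \cite{GI}.

\begin{lemma}\label{lem:step}
An outer iteration ends at a stable point $\bx^+$ supported in $P\cup J$, and
\[
\phi(\bx)-\phi(\bx^+)\ge\tau_1^2\omega^2/\nu^2 .
\]
\end{lemma}

\begin{proof}
Each pass of the inner loop removes an index, so the loop ends, and the first claim follows. Write the successive moves, including step 3, as
\[
\bx_0=\bx,\qquad \bx_{l+1}=\bx_l+\alpha_l(\by^{Q_l}-\bx_l),\quad l=0,\dots,r .
\]
Here $P\cup J=Q_0\supset\dots\supset Q_r$, $0\le\alpha_l\le1$ and $\alpha_r=1$. Moreover $\alpha_0>0$, because $\bx$ is positive on $P$ and $\by^{Q_0}$ is positive on $J$.

Let $\theta_0=1$ and $\theta_{l+1}=(1-\alpha_l)\theta_l$. The dual vector is an affine function of the point and $\bw(\by^{Q_l})$ vanishes on $Q_l$. By induction, $\bw(\bx_l)=\theta_l\bw$ on $Q_l$. Hence
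\[
\|A(\by^{Q_l}-\bx_l)\|^2=\theta_l^2\,\Gamma_l,\qquad
\Gamma_l=\bw_{Q_l}^T(A_{Q_l}^TA_{Q_l})^{-1}\bw_{Q_l},
\]
and Pythagoras' theorem gives $\phi(\bx_l)-\phi(\bx_{l+1})=(\theta_l^2-\theta_{l+1}^2)\Gamma_l$. The first of these differences is positive, so $\phi(\bx^+)<\phi(\by^P)$ and $Q_r$ contains some $j\in J$. This index belongs to every $Q_l$, so $\Gamma_l\ge w_j^2/\|\ba_j\|^2\ge\tau_1^2\omega^2/\nu^2$ by the Cauchy-Schwarz inequality. Sum over $l$ and use $\theta_{r+1}=0$.
\end{proof}

In particular no passive set is repeated. This recovers the theorem of \cite{DDM}: a solution is reached in fewer than $2^n$ outer iterations.

\section{The worst case number of iterations}\label{sec:worst}

The following is our main result.

\begin{theorem}\label{thm:main}
Fix the parameters of LHDM, and let $n\ge64$ and $2\le k\le n$. There exist a nonsingular $n\times n$ matrix $A$, with positive entries and columns of unit norm, and a vector $\bx^\star\ge0$ with exactly $k$ nonzeros, such that for $\bb=A\bx^\star$ both LH and LHDM perform at least $2^{n-24}/n^4$ outer iterations.
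\end{theorem}

We first work with the \emph{least index rule}, which inserts the first column whose dual value is positive. The idea is as follows. The counter has variables $x_1,\dots,x_N$, and bit $i$ is set when $x_i$ is passive. Each variable has a much larger weight in the objective than the preceding ones. A carry must insert $x_j$ and expel all the lower variables. To force this, we place a barrier just above the current value of a nonnegative combination of the $x_i$. Moving the barrier requires an insertion, which the inner loop cannot make. So $x_j$ can only grow by driving the lower variables to zero.

An ordinary counter would need too many barrier positions. We therefore skip the states that lead to very long carries. This loses only a constant factor, and afterwards $O(n^2)$ positions suffice.

\subsection{The counter}

Let
\[
g=\lceil\log_2n\rceil,\qquad N=n-4g-18\ge2 .
\]
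Split $\{1,\dots,N\}$ into consecutive groups $G_0=\{1\},G_1,\dots,G_L$, with $|G_\ell|=g$ for $1\le\ell<L$ and $1\le|G_L|\le g$. Then $L\le n/g$. Let $\ell(i)$ be the number of the group containing $i$. The \emph{targets} are the affine functions of $x_1,\dots,x_N$ defined by
\[
\mu_L=1,\qquad \mu_{\ell-1}=(2|G_\ell|-1)\,\mu_\ell-2\sum_{i\in G_\ell}x_i .
\]
Note that $\mu_\ell$ depends only on the groups above $G_\ell$.

\begin{definition}
A group is \textbf{full} in $S\subseteq\{1,\dots,N\}$ if it is contained in $S$. The set $S$ is \textbf{legal} if it has no element in any group below a full group.
\end{definition}

A legal set has at most one full group. For legal $S$, define $X^S_N,\dots,X^S_1$ in this order by
\begin{equation}\label{eq:rule1}
x_i=\mu_{\ell(i)}\quad(i\in S),\qquad x_i=0\quad(i\notin S).
\end{equation}
At $X^S$ we have $\mu_{\ell-1}=(2|G_\ell\setminus S|-1)\mu_\ell$. Consequently
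\begin{equation}\label{eq:mu}
1\le\mu_\ell\le\mu_{\ell-1}\le(2g-1)\mu_\ell\qquad\text{if none of $G_\ell,\dots,G_L$ is full},
\end{equation}
while every group below a full group has a negative target. In particular $X^S_i$ is a positive integer for $i\in S$.

For legal $S\ne G_L$, let $j(S)$ be the least index outside $S$ whose target at $X^S$ is positive, and put
\[
S^+=\{j(S)\}\cup\{i\in S:\ i>j(S)\}.
\]
If no group is full, then $j(S)=1$. If $G_{\ell-1}$ is full, then $j(S)=\min(G_\ell\setminus S)$. In both cases $S^+$ is legal.

\begin{lemma}\label{lem:count}
Starting from $\emptyset$, the map $S\mapsto S^+$ takes at least $2^{N-2}$ steps to reach $G_L$.
\end{lemma}

\begin{proof}
Order sets by $\sum_{i\in S}2^i$. Then $G_L$ is the largest legal set, and $S^+$ is larger than $S$. If $j(S)=1$, no set lies strictly between $S$ and $S^+$. If $G_{\ell-1}$ is full, a set strictly between them contains $G_{\ell-1}$ and an element below it, so it is not legal. Hence every legal set is visited. Those in which none of $G_1,\dots,G_L$ is full number
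\[
2^N\prod_{\ell=1}^L\bigl(1-2^{-|G_\ell|}\bigr)\ge2^{N-1}(1-L2^{-g})\ge2^{N-2}.\qedhere
\]
\end{proof}

Two combinations of the $x_i$ will serve all the carries, one for the even groups and one for the odd groups. Let $B=2g^2$, $\Lambda=2^{g+1}$ and $W=2^{4n}$. Write $x_{\ell,t}$ for the $t$-th variable of $G_\ell$, set $G_{-1}=\emptyset$, and define
\[
F_\ell=\sum_{i\in G_{\ell-1}}x_i+B\sum_{t=1}^{|G_\ell|}2^t x_{\ell,t},\qquad
z_\pi=1+\sum_{\substack{0\le\ell\le L\\ \ell\equiv\pi\ (\mathrm{mod}\ 2)}}\Lambda^{L-\ell}F_\ell\quad(\pi=0,1).
\]

\begin{lemma}\label{lem:jump}
Let $S$ be legal. Then $X^S_i\le W$ for all $i$, and $z_0(X^S),z_1(X^S)$ are integers in $[1,W]$. If $G_{\ell-1}$ is full, where $1\le\ell\le L$, and $\pi$ is the parity of $\ell$, then
\[
z_\pi(X^S)<z_{1-\pi}(X^S),\qquad z_\pi(X^{S^+})\ge\Bigl(1+\frac1{2\Lambda}\Bigr)z_\pi(X^S).
\]
\end{lemma}

\begin{proof}
Unless stated otherwise, we evaluate at $X^S$. By \eqref{eq:mu}, $X^S_i\le(2g)^L\le\Lambda^L$. Since $B\le\Lambda^2$, we get $F_\ell\le\Lambda^{L+3}$ and $z_\pi\le\Lambda^{2L+4}$. The first claim follows from $(g+1)(2L+4)\le4n$.

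Now let $G_{\ell-1}$ be full and put $U=\Lambda^{L-\ell}\mu_\ell\ge1$. For $r\ge\ell$, \eqref{eq:mu} bounds the first sum in $F_r$ by $g(2g-1)\mu_r\le B\mu_r$. Hence $F_r\le B\Lambda\mu_r\le B\Lambda\mu_\ell$. Also $F_r=0$ for $r\le\ell-2$, and $F_{\ell-1}\ge2B\mu_{\ell-1}\ge2B\mu_\ell$. Therefore
\[
z_\pi\le1+\frac{B\Lambda U}{1-\Lambda^{-2}}\le2B\Lambda U<z_{1-\pi}.
\]
Let $j(S)$ be the $t$-th index of $G_\ell$. In passing from $X^S$ to $X^{S^+}$, the only term of $z_\pi$ that changes is the one containing $F_\ell$, and $F_\ell$ increases by at least
\[
B\mu_\ell\Bigl(2^t-\sum_{r=1}^{t-1}2^r\Bigr)-B\mu_\ell=B\mu_\ell .
\]
So $z_\pi$ increases by at least $BU\ge z_\pi/(2\Lambda)$.
\end{proof}

\subsection{The barriers}

By Lemma \ref{lem:jump}, it is enough to place the barrier at a power of
\[
q=1+\frac1{4\Lambda}.
\]
This power is computed by $H=2g+7$ \emph{gates}. Gate $t$ consists of two variables $v_t,\bar v_t$, a capacity $c_t$ and an input $f_t$. Its intended values are
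\begin{equation}\label{eq:rule2}
v_t=\min\{\max\{f_t,0\},c_t\},\qquad \bar v_t=c_t-v_t .
\end{equation}
Let $C=\max_\pi z_\pi(2W,\dots,2W)$, and let $M$ be a large constant, fixed below. The capacities, the inputs and a few abbreviations are the following affine functions:
\[
\begin{array}{llll}
t=1: & c_1=C, & f_1=z_0-z_1, & \zeta=z_0-v_1;\\[2pt]
t=2: & c_2=1, & f_2=M(z_1-z_0+\tfrac12), & e_0=v_2,\quad e_1=\bar v_2;\\[2pt]
3\le t\le H: & c_3=1, & f_t=M(\zeta-\lambda_tc_t), & c_{t+1}=\lambda_tv_t+\bar v_t,
\end{array}
\]
where $\lambda_t=q^{2^{H-t}}$. No capacity involves a counter variable. Finally put $u=q\,c_{H+1}$, and introduce two slack variables $h_0,h_1$ with intended values
\begin{equation}\label{eq:rule3}
h_\pi=u+Ce_{1-\pi}-z_\pi .
\end{equation}
We call the gate and slack variables \emph{auxiliary}, and we extend $X^S$ to them by \eqref{eq:rule2} and \eqref{eq:rule3}.

Let us compute these values. Gate 1 gives $\zeta=\min\{z_0,z_1\}$. For large $M$, gate 2 gives $(e_0,e_1)=(1,0)$ if $z_0\le z_1$, and $(0,1)$ otherwise. For $t\ge3$, suppose that $c_t$ is a nonnegative integer power of $q$. Then $\lambda_tc_t$ is not an integer, so it differs from $\zeta$. For large $M$ we thus have $c_{t+1}=\lambda_tc_t$ if $\lambda_tc_t<\zeta$, and $c_{t+1}=c_t$ otherwise. As there are finitely many legal sets, we can fix $M$ so that at every $X^S$
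\begin{equation}\label{eq:sat}
f_t<0\quad\text{or}\quad f_t>c_t\qquad(2\le t\le H).
\end{equation}
Gates $3,\dots,H$ perform a binary search among the exponents below $2^{H-2}$. Since
\[
q^{2^{H-2}}=(q^{4\Lambda})^{2^{g+2}}>W\ge\zeta\ge1,
\]
the result $c_{H+1}$ is the largest power of $q$ not exceeding $\zeta$. Hence
\begin{equation}\label{eq:u}
\zeta<u\le q\zeta\qquad\text{at }X^S .
\end{equation}
It follows that both slacks, as well as all the capacities, are positive at $X^S$.

\subsection{The least squares problem}

There are $N+2H+2=n-2$ variables, which we collect in a vector $\bx$. Put
\[
\beta_t=v_t+\bar v_t-c_t,\qquad \rho_\pi=z_\pi+h_\pi-u-Ce_{1-\pi}.
\]
For small $\varepsilon>0$, let $\varepsilon_i=\varepsilon^{2(N+1-i)}$ and $\eta_t=\varepsilon^{2(N+t)}$. In the list $\varepsilon_N,\dots,\varepsilon_1,\eta_1,\dots,\eta_H$, each weight is $\varepsilon^2$ times the previous one. Define
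\begin{equation}\label{eq:phi}
\phi(\bx)=\sum_{i=1}^N\varepsilon_i\bigl(x_i-\mu_{\ell(i)}\bigr)^2+\sum_{t=1}^H\Bigl(\eta_t(v_t-f_t)^2+\beta_t^2\Bigr)+\rho_0^2+\rho_1^2 .
\end{equation}
This is $\|A\bx-\bb\|^2$ with one row for each square. If the variables are listed as
\begin{equation}\label{eq:order}
x_N,\dots,x_1,\ v_1,\bar v_1,\dots,v_H,\bar v_H,\ h_0,h_1,
\end{equation}
then $A$ is square and triangular with nonzero diagonal.

For legal $S$, let $\bx^S$ be the unique minimizer of $\phi$ subject to $\bx\ge0$ and $x_i=0$ for $i\in\{1,\dots,N\}\setminus S$. It is stable, and the dual values of the auxiliary variables are nonpositive there. In the next two lemmas $n$ is fixed and $\varepsilon\to0$. All the $O(\cdot)$ and $o(\cdot)$ estimates depend on $n$ only.

\begin{lemma}\label{lem:rest}
For every legal $S$ we have $\bx^S\to X^S$. For small $\varepsilon$, moreover:
\begin{enumerate}
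\item[(a)] in each gate $t\ge2$, the variable that vanishes at $X^S$ also vanishes at $\bx^S$;
\item[(b)] the dual value of $x_i$ at $\bx^S$ is $\varepsilon_i\bigl(\mu_{\ell(i)}(X^S)+o(1)\bigr)$ for $i\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove convergence by induction along \eqref{eq:order}, treating each gate as a unit. Suppose that an initial segment of the variables of $\bx^S$ converges. Build a competitor by keeping that segment and computing the remaining variables from \eqref{eq:rule1}, \eqref{eq:rule2} and \eqref{eq:rule3}. These rules are continuous, so the competitor tends to $X^S$. It is feasible for small $\varepsilon$, since the targets of the indices in $S$, the capacities and the slacks are positive at $X^S$. The terms of \eqref{eq:phi} that belong to the initial segment are the same at both points.

If the next variable is $x_i$ with $i\notin S$, there is nothing to prove. If $i\in S$, the minimality of $\bx^S$ gives $\varepsilon_i(x_i-\mu_{\ell(i)})^2=O(\varepsilon^2\varepsilon_i)$, so $x_i\to X_i^S$. If gate $t$ comes next, minimality gives
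\[
\eta_t(v_t-f_t)^2+\beta_t^2\le\eta_t\operatorname{dist}\bigl(f_t,[0,c_t]\bigr)^2+O(\varepsilon^2\eta_t)
\]
at $\bx^S$. Thus $\beta_t\to0$, and every limit point of $v_t$ is the point of $[0,c_t(X^S)]$ nearest to $f_t(X^S)$. So the gate converges. When only the slacks remain, minimality gives $\rho_0=\rho_1=0$ exactly, and they converge too.

(a) In each gate at least one variable is positive, and the derivative of $\phi$ with respect to it vanishes. Since $\rho_0=\rho_1=0$, this gives $\beta_t=O(\eta_t)+O(|\beta_{t+1}|)$, with $\beta_{H+1}=0$. By backward induction $\beta_t=O(\eta_t)$. Therefore
\[
\frac12\Bigl(\frac{\partial\phi}{\partial v_t}-\frac{\partial\phi}{\partial\bar v_t}\Bigr)=\eta_t(v_t-f_t)+O(\varepsilon^2\eta_t).
\]
Now use \eqref{eq:sat}. If $f_t(X^S)<0$, the right-hand side is positive and $\bar v_t>0$. Then $\partial\phi/\partial v_t>0$, so $v_t=0$. If $f_t(X^S)>c_t(X^S)$, the right-hand side is negative and $v_t>0$. Then $\partial\phi/\partial\bar v_t>0$, so $\bar v_t=0$.

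(b) Apart from its own term and $\rho_0,\rho_1$, the variable $x_i$ occurs only in terms of weight at most $\varepsilon^2\varepsilon_i$. Hence, wherever the counter and gate variables are $O(1)$,
\begin{equation}\label{eq:grad}
\frac12\frac{\partial\phi}{\partial x_i}=\varepsilon_i\bigl(x_i-\mu_{\ell(i)}\bigr)+\rho_0\frac{\partial z_0}{\partial x_i}+\rho_1\frac{\partial z_1}{\partial x_i}+O(\varepsilon^2\varepsilon_i).
\end{equation}
At $\bx^S$ we have $x_i=\rho_0=\rho_1=0$, which gives the claim.
\end{proof}

The next lemma describes a carry. It concerns only the point at which an outer iteration ends, so the order of the deletions need not be known. Write $I(\bx)=\{i\le N:\ x_i>0\}$ for the set of positive counter variables.

\begin{lemma}\label{lem:carry}
The following holds for small $\varepsilon$. Let $S\ne G_L$ be legal, let $j=j(S)$, and let $\bx$ be a stable point with $I(\bx)\subseteq S\cup\{j\}$ and $\phi(\bx)<\phi(\bx^S)$.
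\begin{enumerate}
\item[(a)] We have $I(\bx)\supseteq S^+$.
\item[(b)] If every auxiliary variable that vanishes at $\bx^S$ also vanishes at $\bx$, then $I(\bx)=S^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The minimality of $\bx^S$ forces $x_j>0$. Let $\bd=\bx-\bx^S$. By \eqref{eq:expand}, the KKT conditions of $\bx^S$ and Lemma \ref{lem:rest}(b),
\[
\|A\bd\|^2\le2\,\bw(\bx^S)^T\bd\le2\,w_j(\bx^S)\,d_j=O(\varepsilon_j)\,d_j .
\]
By triangularity, $d_i$ is a fixed linear combination of the changes in $x_r-\mu_{\ell(r)}$ for $i\le r\le N$. These have weights at least $\varepsilon_i$, so $d_i=O(\|A\bd\|/\sqrt{\varepsilon_i})$. Taking $i=j$ yields $\|A\bd\|=O(\sqrt{\varepsilon_j})=O(\varepsilon)$, and then $d_i=O(\varepsilon)$ for $j<i\le N$. Together with Lemma \ref{lem:rest}, this shows that
\begin{equation}\label{eq:close}
x_i=X^S_i+o(1)\quad(j<i\le N),\qquad \beta_t(\bx)=o(1),\qquad\rho_0(\bx),\rho_1(\bx)=o(1).
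\end{equation}
The first estimate proves (a).

(b) If $j=1$ there is nothing more to prove. Otherwise $j\in G_\ell$ and $G_{\ell-1}$ is full. Let $\pi$ be the parity of $\ell$ and let $u^S=u(X^S)$. By Lemma \ref{lem:jump} and \eqref{eq:u}, at $X^S$ we have $e_\pi=1$ and $e_{1-\pi}=0$, and
\begin{equation}\label{eq:gap}
1<u^S\le q\,z_\pi(X^S)<z_\pi(X^{S^+}).
\end{equation}
By Lemma \ref{lem:rest}(a) and the hypothesis, each gate $t\ge2$ keeps its zero variable at $\bx$. The other variable equals $c_t+\beta_t$. By induction on $t$, these gates are within $o(1)$ of their values at $X^S$. Thus \eqref{eq:close} gives
\begin{equation}\label{eq:walls}
z_\pi(\bx)+h_\pi=u^S+o(1),\qquad z_{1-\pi}(\bx)+h_{1-\pi}=u^S+C+o(1).
\end{equation}

Every $i\in I(\bx)$ with $i\le j$ lies in $G_{\ell-1}\cup G_\ell$, so $x_i$ has coefficient at least $1$ in $z_\pi$. The first equation in \eqref{eq:walls} then gives $x_i\le2W$. By \eqref{eq:close} the same bound holds for $i>j$. Hence $z_{1-\pi}(\bx)\le C$, and the second equation shows that $h_{1-\pi}>0$. Since $\bx$ is stable, $\rho_{1-\pi}(\bx)=0$. Gate 1 is bounded because $\beta_1=o(1)$, so \eqref{eq:grad} applies at $\bx$.

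Suppose that $x_i>0$ for some $i<j$. The derivative \eqref{eq:grad} vanishes for this $i$, whence $\rho_\pi(\bx)=O(\varepsilon_i)=O(\varepsilon^2\varepsilon_j)$. It also vanishes for $j$, whence
\[
x_j=\mu_\ell(\bx)+O(\varepsilon^2)=X_j^{S^+}+o(1).
\]
Therefore $x_r\ge X^{S^+}_r-o(1)$ for all $r\le N$, and $z_\pi(\bx)\ge z_\pi(X^{S^+})-o(1)$. For small $\varepsilon$ this contradicts \eqref{eq:gap} and \eqref{eq:walls}.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\varepsilon$ so small that Lemma \ref{lem:carry} holds and that, for all legal $S$, we have $I(\bx^S)=S$ and the dual values in Lemma \ref{lem:rest}(b) have the signs of the targets.

\emph{Step 1: the run under the least index rule.} Order the columns with the auxiliary variables first, followed by $x_1,\dots,x_N$. Starting from $0$, the algorithm inserts auxiliary variables until none has a positive dual value. This phase is finite: the proof of Lemma \ref{lem:step} gives a strict decrease for any inserted index with positive dual value. By the KKT conditions, the phase ends at $\bx^{\emptyset}$.

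Suppose that the algorithm is at $\bx^S$, with $S\ne G_L$ legal. The first variable with a positive dual value is $x_{j(S)}$. By Lemma \ref{lem:carry}(b), its insertion leads to a point with $I(\bx)=S^+$. The algorithm then inserts auxiliary variables for as long as one has a positive dual value. These iterations cannot enlarge $I(\bx)$, and by Lemma \ref{lem:carry}(a) they cannot reduce it. So they end at $\bx^{S^+}$. By Lemma \ref{lem:count} and $2^g<2n$, the number of outer iterations is at least
\[
2^{N-2}=2^{n-4g-20}\ge2^{n-24}/n^4 .
\]

\emph{Step 2: prescribing the solution.} Take $\bar\bx\in\{0,1\}^{n-2}$ with $k-2$ nonzeros, and set
\[
A'=\begin{pmatrix}A&\bb-A\bar\bx\\0&1\end{pmatrix},\qquad \bb'=\begin{pmatrix}\bb\\1\end{pmatrix}.
\]
The matrix $A'$ is nonsingular, and $(\bar\bx,1)$ solves the problem with zero residual. The new column comes last, so the run begins with all the iterations of Step 1.

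\emph{Step 3: from the least index rule to LH and LHDM.} Multiply column $i$ of $A'$ by $\gamma^i$, where $\gamma>0$, and call the result $A''$. This changes neither the residuals of the points $\by^Q$ nor the step lengths and deletions of the inner loop. It multiplies the $i$-th dual value by $\gamma^i$. There are finitely many passive sets. So for small $\gamma$, at each nonoptimal iterate, all other dual values are less than $\tau_1$ times the first positive one. Both LH and LHDM then select exactly the column prescribed by the least index rule.

\emph{Step 4: positive entries and unit columns.} For large $R$, and then large $R'$, let
\[
\hat A=\begin{pmatrix}A''&0\\ \mathbf t^T&R\end{pmatrix},\qquad
\hat\bb=\begin{pmatrix}\bb'\\R'\end{pmatrix},\qquad t_i=\sqrt{R^2-\|\ba_i''\|^2}<R .
\]
This is a nonsingular $n\times n$ matrix whose columns all have norm $R$. At the origin, the last column has the largest dual value. Its cosine with column $i$ is $t_i/R>\delta$, so both algorithms insert it alone.

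For $Q\subseteq\{1,\dots,n-1\}$, the least squares solution on $Q\cup\{n\}$ consists of the old $\by^Q$ followed by $(R'-\mathbf t^T\by^Q)/R$. For large $R'$ this last entry is positive for every $Q$, so column $n$ is never deleted. The residual is the old one followed by a zero, so the dual values are unchanged. Hence the run of Step 3 is reproduced, and it ends at a solution with zero residual and $k$ nonzeros.

For large $R$ and $R'$, the directions of all the columns are as close as we wish to the last coordinate axis. Apply to $\hat A$ and $\hat\bb$ an orthogonal map that sends this axis to the direction $(1,\dots,1)$, and divide both by $R$. The iterates are not affected, and the matrix now has positive entries and unit columns.
\end{proof}

\section{Sparse recovery}\label{sec:sparse}

The case $k=2$ of Theorem \ref{thm:main} shows that a sparse solution does not by itself make the algorithms fast. We now consider two additional assumptions on the matrix.

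\subsection{The exact recovery condition}

Many of the test problems in \cite{DDM} satisfy the Exact Recovery Condition (ERC), namely
\[
\max_{i\notin S}\|A_S^\dagger\ba_i\|_1<1,
\]
where $S$ is the support of the solution and $A_S$ has independent columns. Under the ERC, Orthogonal Matching Pursuit finds the solution in $|S|$ steps \cite{Tropp}. There is no comparable guarantee for LH and LHDM applied to \eqref{eq:nnls}.

\begin{corollary}
Fix the parameters of LHDM and let $n>m>k\ge64$. There exist an $m\times n$ matrix $A$ with unit columns and a vector $\bx^\star\ge0$ with $k$ nonzeros, whose support satisfies the ERC, such that LH and LHDM perform at least $2^{k-24}/k^4$ outer iterations for $\bb=A\bx^\star$.
\end{corollary}

\begin{proof}
Take a block diagonal matrix. Its first block is the $k\times k$ instance of Theorem \ref{thm:main} whose solution has full support. Its second block is any $(m-k)\times(n-k)$ matrix with unit columns. Extend the solution by zeros. The added columns are orthogonal to the first $k$ columns, so the ERC holds. Their dual values are always zero, so they are never selected.
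\end{proof}

\subsection{A bound based on conditioning}

For $A\ne0$, let $\sigma>0$ be the minimum of the smallest singular value of $A_Q$, taken over all nonempty sets $Q$ of independent columns. If $A$ has full column rank, then $\sigma$ is its smallest singular value.

The following theorem requires neither full rank nor uniqueness of the solution. Its proof uses two earlier ideas. Fujishige, Kitahara and V\'egh \cite{FKV} bound the remaining length of the trajectory by the optimality gap, and Zhang \cite{Zhang} analyzes Orthogonal Matching Pursuit according to the magnitudes of the entries of the solution.

\begin{theorem}\label{thm:cond}
Let $A$ and $\bb$ be arbitrary, and suppose that the solution returned by LHDM has $k\ge1$ nonzeros. Then the number $T$ of outer iterations satisfies
\[
T\le3K(2+\ln K),\qquad K=\frac{k\,\nu^2}{\tau_1^2\,\sigma^2}.
\]
The same holds for LH, with $\tau_1=1$.
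\end{theorem}

\begin{proof}
We start with a standard fact. For every $\bd$ there is $\bd'$ with $A\bd'=A\bd$, with each $d_i'$ between $0$ and $d_i$, and with $\sigma\|\bd'\|\le\|A\bd\|$. To see this, change the signs of columns so that $\bd\ge0$. In the polyhedron $\{\by\ge0:A\by=A\bd\}$, the point $\bd$ is a convex combination $\bd'$ of vertices plus a nonnegative vector. Each vertex is supported on independent columns, so its norm is at most $\|A\bd\|/\sigma$.

Let $\bx^{(0)},\dots,\bx^{(T)}=\bx^\star$ be the iterates, and put
\[
\Delta_s=\phi(\bx^{(s)})-\phi(\bx^\star),\qquad
\omega_s=\max_iw_i(\bx^{(s)}),\qquad
E_s=\{i:\ x_i^{(s)}=0<x_i^\star\}.
\]
For $s<T$, apply the fact to $\bd=\bx^\star-\bx^{(s)}$. Since $\bx^{(s)}$ is stable, \eqref{eq:expand} gives
\begin{equation}\label{eq:delta}
\Delta_s=2\,\bw(\bx^{(s)})^T\bd'-\|A\bd'\|^2
\le\sum_{i\in E_s}\ \max_{0\le t\le x_i^\star}\bigl(2\omega_st-\sigma^2t^2\bigr)\le\frac{k\omega_s^2}{\sigma^2}.
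\end{equation}
With Lemma \ref{lem:step}, this yields $\Delta_{s+1}\le(1-1/K)\Delta_s$.

Next, a large entry of $\bx^\star$ cannot be missing from the passive set when $\omega_s$ is small. Indeed, the KKT conditions and \eqref{eq:expand} give $\|A(\bx^{(r)}-\bx^\star)\|^2\le\Delta_r$. The difference $\bx^{(r+1)}-\bx^{(r)}$ is supported on independent columns, so its norm is at most $2\sqrt{\Delta_r}/\sigma$. Summing over $r\ge s$ and using \eqref{eq:delta}, we obtain
\begin{equation}\label{eq:drift}
x_i^\star\le\frac{4K\sqrt{\Delta_s}}{\sigma}\le\frac{D\,\omega_s}{\sigma^2}\qquad(i\in E_s),\qquad D=4K\sqrt k .
\end{equation}

For $\xi>0$ define the nondecreasing function
\[
\psi_\xi(\omega)=
\begin{cases}
0, & \omega<\sigma^2\xi/D,\\
\omega^2/\sigma^2, & \sigma^2\xi/D\le\omega\le\sigma^2\xi,\\
2\omega\xi-\sigma^2\xi^2, & \omega>\sigma^2\xi .
\end{cases}
\]
Direct integration gives $\int_0^\infty2\omega^{-3}\psi_\xi(\omega)\,d\omega=(2\ln D+3)/\sigma^2$, whatever the value of $\xi$. Let $\Psi=\sum_{i\in\supp\bx^\star}\psi_{x_i^\star}$. By \eqref{eq:delta} and \eqref{eq:drift}, $\Delta_s\le\Psi(\omega_s)$. The total decrease over the iterations with $\omega_s\le\omega$ is at most the gap at the first of them, hence at most $\Psi(\omega)$. Lemma \ref{lem:step} now gives
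\[
\frac{\tau_1^2}{\nu^2}\,T\le\sum_{s<T}\frac{\Delta_s-\Delta_{s+1}}{\omega_s^2}
=\int_0^\infty\frac2{\omega^3}\sum_{\substack{s<T\\ \omega_s\le\omega}}(\Delta_s-\Delta_{s+1})\,d\omega
\le\frac{k\,(2\ln D+3)}{\sigma^2}.
\]
Since $k\le K$, we have $2\ln D+3\le6+3\ln K$.
\end{proof}

Let us compare this with \cite{FKV}, where $A$ has rank $m$ and $\kappa$ denotes the circuit imbalance of the kernel of $(A\ \ {-I})$. For the coordinate updates that correspond to LH, Theorem 4.1 there gives
\[
O\bigl(n^2m^2\kappa^2\|A\|^2\log(n+\kappa)\bigr)
\]
outer iterations. Lemma 2.3 and Remark 2.4 of the same paper give $\sigma\ge1/(m\kappa)$ and $\nu\le\|A\|\le m\kappa$. For fixed $\tau_1$, Theorem \ref{thm:cond} therefore yields $O(k\,m^2\kappa^2\|A\|^2\log(m+\kappa))$, where $k\le m\le n$.

The dependence on $K$ is optimal up to the logarithm. Let $A_0$ be the square matrix of order $p+1$ whose columns are the first $p$ coordinate vectors and
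\[
\ba=\Bigl(\frac1{4p},\dots,\frac1{4p},\frac1{4\sqrt p}\Bigr)^T,
\]
and take $\ba$ as the right-hand side. While only coordinate vectors are passive, each remaining one has dual value $1/(4p)$, whereas $\ba$ has dual value at most $\|\ba\|^2=1/(8p)$. So LH inserts all $p$ of them. Here $\nu=1$ and $16p\le\|A_0^{-1}\|^2\le16p+2$. On $k$ diagonal copies of this problem, the solution has $k$ nonzeros and $T\ge kp\ge K/18$.

\section{Conclusions}\label{sec:concl}

We have shown that the worst case number of outer iterations of LH and LHDM is $2^n$ up to a factor $O(n^4)$. The count of passive sets behind the finite convergence theorem of \cite{DDM} is thus essentially exact, for every choice of the parameters and even for normalized positive matrices. On the other hand, when the ratio $\nu/\sigma$ is bounded, the number of iterations is nearly linear in the number of nonzeros of the solution. In particular, the instances of Theorem \ref{thm:main} are necessarily exponentially ill conditioned, and they do not conflict with the good performance reported in \cite{DDM}.

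Two questions remain open. We do not know whether the worst case is $o(2^n)$, and we have not tried to optimize the exponent $4$. We also do not know whether the logarithm in Theorem \ref{thm:cond} can be removed for matrices of arbitrary rank.

\end{document}
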